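\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Mlin}{M_{\mathrm{lin}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{GDSP: The Price of Linearity in Distributed Storage on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphical distributed storage problem (GDSP), servers are the vertices of a graph, each edge must recover one of $N$ files from its two endpoints, and the total memory is to be minimized. We show that the worst-case ratio between the memory needed by linear codes and the optimal memory is $N^{1/2-o(1)}$. For every $\varepsilon>0$ and all large $N$, we construct a graph with $N^{O_\varepsilon(1)}$ servers on which a nonlinear code stores at most $N^\varepsilon$ file units per server, whereas linear codes need $N^{1/2-\varepsilon}$ on average. The converse holds for every block length, over every finite field or finite abelian group, and for superpositions of separately decoded linear codes over different alphabets. The graph is an instance of coded caching with a prescribed list of demand vectors, and on it every linear scheme with cache size $M$ and rate $R$ has $(M+1)(R+1)\ge N^{1-\varepsilon}$. In the other direction, linear codes are within a factor $12\sqrt N$ of optimal on every graph, and within $3m^2N^{1-1/m}$ on every hyper-graph whose hyper-edges have size at most $m$.
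\end{abstract}

\section{Introduction}

Sahraei and Gastpar \cite{gdsp} introduced the graphical distributed storage problem to model systems in which different users reach different servers and want different files. There are $K$ servers and $N$ independent files. A user is an edge, or more generally a hyper-edge, colored with the file that it has to recover. For one file, the least total memory $M^*$ is the value of a linear program. For several files, \cite{gdsp} identifies classes of graphs on which it is optimal to split the colors into groups, solve each group separately and superpose the solutions.

For arbitrary graphs, the natural hope is to design a good linear code, or to superpose several, and lose little. Coded caching supports this hope. It is a GDSP on a complete bipartite graph, and when all demand vectors are allowed, linear schemes are within a constant factor of optimal \cite{mn,yma}. How much can linearity cost in general?

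We determine the exponent of the answer: on graphs with $N$ files, the largest loss is $N^{1/2-o(1)}$. The main contribution is the lower bound, proved in Section~\ref{sec:graphs}. For each fixed $\varepsilon$, a loss of $N^{1/2-\varepsilon}$ occurs with polynomially many servers, so the loss is also polynomial in the size of the network. The nonlinear code that we use works even for files of a single symbol. The linear competitor may use arbitrarily long files, relabel them, and divide the files and the edges among any number of linear codes over different fields.

The result also describes the memory--rate trade-off. The scheme of \cite{mn} attains $(M+1)(R+1)=O(N)$ without knowing anything about the demands. On our instances the demand vectors come from a known list of polynomial length. Linear schemes gain almost nothing from this knowledge, at any cache size, while a nonlinear scheme brings both $M$ and $R$ down to $N^\varepsilon$.

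The matching upper bound is a short consequence of known caching schemes. We prove it for hyper-graphs in Section~\ref{sec:hyper}.

\subsection{Relation to the existing literature}

Li and Sun \cite{lisun} studied the GDSP with equal memories. They characterized the graphs with the two highest capacities and gave partial results for the third. We have not found a published unbounded separation between linear and nonlinear codes for the GDSP.

Separations are well known in other networks. Dougherty, Freiling and Zeger \cite{dfz} showed that linear network codes are insufficient by combining networks that require different characteristics. For index coding with $n$ messages, Lubetzky and Stav \cite{ls} obtained a gap of $n^{1-\varepsilon}$ against scalar binary linear codes, and of $n^{1/2-\varepsilon}$ against scalar linear codes over all fields. Blasiak, Kleinberg and Lubetzky \cite{bkl} obtained a polynomial gap against vector linear codes through lexicographic products. Alon et al.\ \cite{ahlsw} showed that combinations of linear codes over several fields can also be suboptimal.

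These gaps do not carry over directly. In index coding the side information is part of the instance, whereas in the GDSP the designer chooses the content of every server. A competitor with polynomially more memory cannot be forced to store any intended side information. Moreover, the side information must be paid for, so the good code has to compress it.

We borrow four ideas. The matrices in Lemma~\ref{lem:fw} come from the construction of Frankl and Wilson \cite{fw}, in its form on the Boolean cube (see \cite{gopalan}); a variant of that construction underlies \cite{ls}. Our converse tensors a code with a low-rank representation of a complementary graph, as is done for the Haemers bound and its fractional version \cite{ls,bc}. Our code is concatenated in the manner of \cite{bkl}. Finally, we keep the graph small by generating the demands from a short seed with a Nisan--Wigderson design \cite{nw}, and our caches hold small tables like those in their reconstruction argument. What is new is a family of storage graphs on which these ideas fit together, and a converse that allows arbitrary linear contents on both sides.

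\section{Graphs with a Large Linear Penalty}
\label{sec:graphs}

Write $[n]=\{1,\dots,n\}$. The files $A_1,\dots,A_N$ are independent and uniform on $\F_q^F$. Entropies and logarithms are to base $q$ unless indicated otherwise. Each edge of a simple graph $G$ on $K$ vertices has one color in $[N]$. An assignment gives every vertex $v$ a function $h_v$ of the files. It is \emph{valid} with memories $(M_v)$ if
\begin{equation*}
H(h_v)\le M_vF \ \text{ for all } v,\qquad
H(A_c\mid h_u,h_v)=0 \ \text{ for every edge $\{u,v\}$ of color $c$}.
\end{equation*}
Let $M^*(G)$ be the infimum of $\sum_vM_v$ over all $F$ and all valid assignments. Since codes can be concatenated, this agrees with the limit as $F\to\infty$ used in \cite{gdsp}. We compare $M^*$ with the following broad class of linear strategies.

\begin{definition}[Superpositions of Linear Codes]
\label{def:lin}
A \emph{layer} consists of
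\begin{itemize}
\item finite abelian groups $\Gamma_c$ and arbitrary maps $\phi_c:\F_q^F\to\Gamma_c$, for $c\in[N]$;
\item for each vertex $v$, a homomorphism $\eta_v$ defined on $\Gamma=\prod_c\Gamma_c$;
\item for each edge $e=\{u,v\}$ of color $c$, a homomorphism $\psi_e$ defined on $\Gamma_c$, such that $\psi_e(g_c)$ is a function of $(\eta_u(g),\eta_v(g))$ as $g$ ranges over $\Gamma$.
\end{itemize}
In this layer, $v$ stores $\eta_v(\phi_1(A_1),\dots,\phi_N(A_N))$ using memory $F^{-1}\log|\eta_v(\Gamma)|$, and $e$ receives $\psi_e(\phi_c(A_c))$. A \emph{superposition of linear codes} is a finite collection of layers such that the values received by each edge determine its file. Memories add over the layers. We write $\Mlin(G)$ for the infimum of the total memory over all $F$ and all such superpositions.
\end{definition}

An ordinary vector linear code is a single layer in which $\phi_c$ and $\psi_e$ are identity maps. The definition also covers linear codes over finite rings and modules, memory sharing between different fields, and the superposition algorithm of \cite{gdsp} with any linear codes for the subproblems.

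\begin{theorem}
\label{thm:main}
For every $0<\varepsilon<1$ there is a constant $\tau$ such that the following holds for all sufficiently large $N$. There is a complete bipartite graph with $K\le N^\tau$ vertices, two sides of equal size, and colors in $[N]$, such that:
\begin{enumerate}
\item[(i)] for every $q$ and every $F\ge1$, there is a valid assignment with $M_v\le N^\varepsilon$ for all $v$;
\item[(ii)] in every superposition of linear codes, the average memories $M$ and $R$ of the two sides satisfy
\[(M+1)(R+1)\ge N^{1-\varepsilon}.\]
\end{enumerate}
\end{theorem}

We will build the graph, prove (i) and (ii) in two propositions, and then choose the parameters. The building block is a pair of low-rank matrices. The code will use $B$, which is only useful modulo $p$. The converse will use $C$, which is useful in every other characteristic.

\begin{lemma}
\label{lem:fw}
Let $p$ be a prime and $0<\delta<1$. There are an integer $g\ge1$ and a loopless graph on a set $[d]$, with neighborhoods $S(u)$, with the following property. For every positive multiple $k$ of $g$ there are a set $\cC\subseteq[d]^k$ of $2^k$ words and integer matrices $B,C$, indexed by $\cC\times\cC$ and of rank at most $2^{\delta k}$ over $\mathbb Q$, such that:
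\begin{enumerate}
\item[(a)] distinct words of $\cC$ agree in at most $\delta k$ positions;
\item[(b)] $B(b,b)=1$, and $B(b,a)\not\equiv0\pmod p$ implies $a_\kappa\in S(b_\kappa)\cup\{b_\kappa\}$ for all $\kappa\in[k]$;
\item[(c)] $C(b,b)$ is a power of $p$, and $C(b,a)\ne0$ implies $a_\kappa\notin S(b_\kappa)$ for all $\kappa\in[k]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $Q$ be a power of $p$, and put $d=2^{Q^2-1}$ and $g=\lceil 2Q\log_2Q/\delta\rceil$. Take $Q$ so large that $d^\delta\ge2^{g+1}$. Identify $[d]$ with $\{0,1\}^{Q^2-1}$, and join $u$ to $v$ when their Hamming distance $\Delta(u,v)$ is a nonzero multiple of $Q$. Let
\[
\varphi(z)=\prod_{i=1}^{Q-1}\Bigl(1-\frac zi\Bigr).
\]
We have $\varphi(0)=1$, and $\varphi(\Delta)=\pm\binom{\Delta-1}{Q-1}$ for integers $\Delta\ge1$. By Lucas's theorem, this integer is divisible by $p$ unless $Q$ divides $\Delta$. Set $B_0(u,v)=\varphi(\Delta(u,v))$.

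Next,
\[
\varphi(\Delta/Q)=\frac{\prod_{i=1}^{Q-1}(iQ-\Delta)}{Q^{Q-1}(Q-1)!}
\]
vanishes at $\Delta=Q,2Q,\dots,(Q-1)Q$. For every integer $\Delta$, its reduced denominator is a power of $p$. Indeed, let $L$ be the largest divisor of $(Q-1)!$ prime to $p$, and choose an integer $\Delta'$ with $Q\Delta'\equiv\Delta\pmod L$. Modulo $L$, the numerator equals $Q^{Q-1}\prod_i(i-\Delta')$, and a product of $Q-1$ consecutive integers is divisible by $(Q-1)!$. Hence $C_0(u,v)=p^e\varphi(\Delta(u,v)/Q)$ is an integer matrix for some $e$. It has diagonal $p^e$ and vanishes on adjacent pairs.

Every row of $B_0$ or $C_0$ is a multilinear polynomial of degree less than $Q$ in the bits of $v$. So both matrices have rank at most $Q^{2Q}\le2^{\delta g}$.

Write $k=gk'$. A word of $[d]^{k'}$ agrees in more than $\delta k'$ positions with at most $2^{k'}d^{(1-\delta)k'}$ words. A greedy choice therefore gives at least $(d^\delta/2)^{k'}\ge2^k$ words whose pairwise agreements are at most $\delta k'$. Keep $2^k$ of them, and let $B$ and $C$ be the corresponding principal submatrices of the Kronecker powers $B_0^{\otimes k'}$ and $C_0^{\otimes k'}$. Repeating every letter $g$ times gives $\cC$.
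\end{IEEEproof}

We now define the graph. Fix $t\ge4$ and distinct primes $p_1,\dots,p_t$. For $j=1,\dots,t$ in turn, apply Lemma~\ref{lem:fw} with the prime $p_j$ and with
\begin{equation}
\label{eq:delta}
\delta_j=\frac1{t\,d_1\cdots d_{j-1}},
\end{equation}
and call the resulting objects $g_j$, $d_j$ and $S_j$. They do not depend on $k$. Let $k$ be a positive multiple of $g_1\cdots g_t$, let $\cC_j,B_j,C_j$ be given by the lemma, and put
\[
\lambda=2^k,\qquad n=2^t,\qquad N=n^k=\lambda^t.
\]
The files are indexed by $[n]^k$. Define the sets of \emph{cells} and of \emph{types} by
\[
\Omega=[k]\times[d_1]\times\dots\times[d_t],\qquad \cA=\cC_1\times\dots\times\cC_t.
\]
There are $N$ types. With a type $b=(b^1,\dots,b^t)$ we associate two sets of cells,
\begin{align*}
T_b&=\{(\kappa,b^1_\kappa,\dots,b^t_\kappa):\kappa\in[k]\},\\
P_b&=\{(\kappa,u_1,\dots,u_t)\in\Omega: u_j\in S_j(b^j_\kappa)\text{ for some }j\}.
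\end{align*}
They are disjoint, because the graphs of the lemma have no loops. For $x\in[n]^\Omega$, let $x[b]\in[n]^k$ list the values of $x$ on $T_b$ in the order of $\kappa$.

The graph $G$ has a \emph{delivery vertex} for each $x\in[n]^\Omega$, and a \emph{cache vertex} for each pair $(b,z)$ with $b\in\cA$ and $z\in[n]^{\Omega\setminus T_b}$. Each side has $n^{|\Omega|}=N^{d_1\cdots d_t}$ vertices. If $x$ and $z$ agree on $P_b$, the edge between $x$ and $(b,z)$ is called \emph{active} and has color $x[b]$. All other edges between the two sides have one fixed color $c_0$.

Thus $x$ is a seed from which the demands are read. A cache of type $b$ knows the seed on $P_b$, but it knows nothing about the cells $T_b$ that specify its own demand. The coordinates of $z$ outside $P_b$ serve only to make the two sides equally large.

\begin{proposition}
\label{prop:code}
For all $q$ and $F$, the graph $G$ has a valid assignment in which every vertex uses memory at most $t\,p_1\cdots p_t\,\lambda^3$.
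\end{proposition}

\begin{IEEEproof}
The matrix $B_j$ has rank $\rho_j\le2^{\delta_jk}\le\lambda^{1/t}$ over $\F_{p_j}$. Factor it over that field as
\[
B_j(b,a)=\sum_{i=1}^{\rho_j}\alpha^j_{b,i}\,\beta^j_{a,i},\qquad a,b\in\cC_j.
\]
A delivery vertex $x$ compresses the files $A_{x[a]}$, $a\in\cA$, in $t$ rounds, using characteristic $p_j$ in round $j$. After round $j$ it holds a value $W^j_\sigma(x)$ for each suffix $\sigma\in\cC_{j+1}\times\dots\times\cC_t$. These values lie in a common alphabet $\Sigma_j$.

Initially $\Sigma_0=\F_q^F$ and $W^0_a(x)=A_{x[a]}$. For round $j$, fix an injection $\iota_j$ of $\Sigma_{j-1}$ into an $\F_{p_j}$-vector space $U_j$ with $|U_j|\le p_j|\Sigma_{j-1}|\le|\Sigma_{j-1}|^{p_j}$. Put $\Sigma_j=U_j^{\rho_j}$ and
\[
W^j_\sigma(x)=\Bigl(\sum_{a\in\cC_j}\beta^j_{a,i}\;\iota_j\bigl(W^{j-1}_{(a,\sigma)}(x)\bigr)\Bigr)_{i\in[\rho_j]}.
\]
Each round multiplies the length of a value by at most $p_j\rho_j$, so
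\begin{equation}
\label{eq:size}
\log|U_j|\le\log|\Sigma_j|\le p_1\cdots p_t\,\lambda F.
\end{equation}
The vertex $x$ stores the single final value $W^t(x)$, together with the file $A_{c_0}$, which serves the inactive edges. This is within the claimed memory. By induction on $j$, the values have the following locality property:
\begin{equation}
\label{eq:local}
W^j_\sigma(x)\text{ depends on $x$ only through the cells $(\kappa,u_1,\dots,u_t)$ with }(u_{j+1},\dots,u_t)=\sigma_\kappa.
\end{equation}
Here $\sigma_\kappa$ lists the $\kappa$th letters of the words in $\sigma$.

Consider an active edge between $x$ and $(b,z)$. We undo the rounds in reverse order. Fix $j$ and let $\sigma=(b^{j+1},\dots,b^t)$. For $J\subseteq[k]$ with $|J|\le\delta_jk$, put
\[
I_{j,J}(x)=\sum_a B_j(b^j,a)\;\iota_j\bigl(W^{j-1}_{(a,\sigma)}(x)\bigr)\in U_j,
\]
where the sum is over the words $a\in\cC_j\setminus\{b^j\}$ that agree with $b^j$ exactly on $J$. Parts (a) and (b) of Lemma~\ref{lem:fw} give
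\begin{equation}
\label{eq:decode}
\sum_{i}\alpha^j_{b^j,i}\,\bigl(W^j_\sigma(x)\bigr)_i
=\iota_j\bigl(W^{j-1}_{(b^j,\sigma)}(x)\bigr)+\sum_JI_{j,J}(x).
\end{equation}
Suppose that the cache supplies all the $I_{j,J}(x)$. Applying \eqref{eq:decode} for $j=t,\dots,1$, the edge then passes from $W^t(x)$ to $W^0_b(x)=A_{x[b]}$, as required.

It remains to show that the cache can afford this for all its active neighbors at once. Take a word $a$ whose coefficient in $I_{j,J}$ is nonzero modulo $p_j$. By \eqref{eq:local}, its term reads only cells with $(u_j,\dots,u_t)=(a_\kappa,\sigma_\kappa)$. If $\kappa\notin J$, then $a_\kappa\in S_j(b^j_\kappa)$ by (b). Such a cell lies in $P_b$, so its value is fixed by $z$. If $\kappa\in J$, the cell belongs to
\[
\{(\kappa,u_1,\dots,u_t):\kappa\in J,\ (u_j,\dots,u_t)=(b^j_\kappa,\sigma_\kappa)\}.
\]
This set does not depend on $a$, and by \eqref{eq:delta} it has $|J|\,d_1\cdots d_{j-1}\le k/t$ cells. Hence, as $x$ ranges over the active neighbors of $(b,z)$, the expression $I_{j,J}(x)$ ranges over at most $n^{k/t}=\lambda$ different functions of the files. The cache stores them all. There are $t$ choices of $j$ and at most $2^k=\lambda$ choices of $J$, so \eqref{eq:size} gives the claimed memory.
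\end{IEEEproof}

Every round of this code is linear, but the injections $\iota_j$ change the characteristic between rounds. A linear layer of prime-power order can imitate at most one round. The next proposition shows that the freedom to choose the cache contents does not make up for the others.

\begin{proposition}
\label{prop:converse}
Consider any superposition of linear codes for $G$. Let $M$ be the average memory of the cache vertices and $R$ that of the delivery vertices. For every integer $0\le s\le N/(2\lambda)$,
\begin{equation}
\label{eq:converse}
\frac s2\le\lambda^2R+\frac{s^2M}{N}.
\end{equation}
Consequently, $(M+1)(R+1)\ge N/(16\lambda^3)$.
\end{proposition}

\begin{IEEEproof}
We may assume $s\ge1$. All types have equally many caches. Let $\cA'$ consist of the $s$ types whose caches have the least average memory. These $s$ averages sum to at most $sM$.

Choose $x\in[n]^\Omega$ uniformly. For each $b\in\cA'$, choose a cache $v_b=(b,z_b)$ by copying $x$ on $P_b$ and filling the other coordinates of $z_b$ with fresh uniform symbols. Then $v_b$ is a uniform cache of type $b$, and it is joined to $x$ by an active edge of color $c_b=x[b]$.

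Call $b$ \emph{good} if $c_b\ne c_a$ for all other $a\in\cA'$. For $a\ne b$, Lemma~\ref{lem:fw}(a) gives $|T_a\cap T_b|\le k/t$, and so $\Pr(c_a=c_b)\le n^{-(k-k/t)}=\lambda/N$. The expected number of good types is therefore at least $s/2$.

We will bound what a single layer delivers to the good edges. A homomorphism of finite abelian groups is the direct sum of its primary parts. Splitting the layers accordingly changes neither the memories nor the information received. We may thus assume that in each layer $\Gamma$ is an $\ell$-group for some prime $\ell$, which may depend on the layer. Fix such a layer.

\emph{Step 1: characters.}
Write the character group of $\Gamma$ additively as $\cX=\bigoplus_c\cX_c$, where $\cX_c$ is the character group of $\Gamma_c$. Let $V_v\le\cX$ consist of the characters that factor through $\eta_v$, so that $|V_v|=|\eta_v(\Gamma)|$. For $e=\{x,v_b\}$, let $D_b\le\cX_{c_b}$ consist of those that factor through $\psi_e$, so that $|D_b|=|\psi_e(\Gamma_{c_b})|$. The annihilator of $\ker\eta_x\cap\ker\eta_{v_b}$ is $V_x+V_{v_b}$. Hence the decoding condition gives
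\begin{equation}
\label{eq:span}
D_b\le V_x+V_{v_b}.
\end{equation}
Order the colors, and define $\cX_{<c}$ and $\cX_{\le c}$ as the corresponding partial sums. For any subgroup $Y\le\cX$, projection to $\cX_c$ identifies $(Y\cap\cX_{\le c})/(Y\cap\cX_{<c})$ with $\cX_c\cap(Y+\cX_{<c})$. Therefore
\begin{equation}
\label{eq:chain}
\sum_c\log|\cX_c\cap(Y+\cX_{<c})|=\log|Y|.
\end{equation}

\emph{Step 2: a matrix adapted to $\ell$.}
Let $C=C_1\otimes\dots\otimes C_t$, except that if $\ell=p_j$ for some $j$, we replace that one factor by the $\lambda\times\lambda$ identity matrix. The diagonal entries of $C$ are prime to $\ell$, and its rank $r$ is at most $\lambda\prod_j2^{\delta_jk}\le\lambda^2$. An identity matrix also has the support property in Lemma~\ref{lem:fw}(c), because there are no loops. Hence
\begin{equation}
\label{eq:blind}
C(b,a)\ne0\quad\Longrightarrow\quad T_a\cap P_b=\varnothing.
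\end{equation}
The rows of $C$ generate a lattice of rank $r$. Choosing a basis of it, we obtain integers $w_{b,i}$ and $f_{a,i}$ with $C(b,a)=\sum_{i=1}^rw_{b,i}f_{a,i}$.

\emph{Step 3: removing the caches.}
Fix the outcome of the random choices. For $a\in\cA'$ put
\[
Y_a=\sum_{b\in\cA':\,C(b,a)\ne0}V_{v_b},
\]
and let $\pi_a$ be the quotient map from $\cX$ to $\cX/(Y_a+\cX_{<c_a})$. Define a homomorphism $\Phi$ on $\cX^r$ by
\[
\Phi(\chi_1,\dots,\chi_r)=\Bigl(\pi_a\Bigl(\sum_if_{a,i}\chi_i\Bigr)\Bigr)_{a\text{ good}}.
\]
For $b\in\cA'$ and $\chi\in\cX$ we have
\[
\Phi(w_{b,1}\chi,\dots,w_{b,r}\chi)=\bigl(C(b,a)\,\pi_a(\chi)\bigr)_{a\text{ good}}.
\]
This is zero when $\chi\in V_{v_b}$, since for each $a$ either $C(b,a)=0$ or $V_{v_b}\le Y_a$. By \eqref{eq:span}, it therefore lies in $\Phi(V_x^r)$ when $\chi\in D_b$. It follows that the homomorphism on $\bigoplus_{b\text{ good}}D_b$ given by
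\[
\Psi\bigl((\chi_b)_b\bigr)=\Bigl(\sum_{b\text{ good}}C(b,a)\,\pi_a(\chi_b)\Bigr)_{a\text{ good}}
\]
has an image of size at most $|V_x|^r$.

The map $\Psi$ is triangular: good types have distinct colors, and $\pi_a(D_b)=0$ when $c_b<c_a$. Count the elements of its kernel by choosing their coordinates in decreasing order of color. Multiplication by $C(a,a)$ is invertible on an abelian $\ell$-group. So the $a$th equation determines $\pi_a(\chi_a)$ from the coordinates already chosen, which leaves at most $|\cX_{c_a}\cap\ker\pi_a|$ choices for $\chi_a$. Combining the bounds on the image and the kernel,
\begin{equation}
\label{eq:pointwise}
\sum_{b\text{ good}}\log|D_b|\le\lambda^2\log|V_x|+\sum_{a\in\cA'}\log|\cX_{c_a}\cap(Y_a+\cX_{<c_a})|.
\end{equation}

\emph{Step 4: averaging.}
By \eqref{eq:blind}, none of the caches that contribute to $Y_a$ depends on the values of $x$ on $T_a$. Thus $c_a$ is uniform on the $N$ colors and independent of $Y_a$. By \eqref{eq:chain}, the $a$th term of the last sum in \eqref{eq:pointwise} has expectation
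\[
\frac1N\,\Ex\log|Y_a|\le\frac1N\sum_{b\in\cA'}\Ex\log|V_{v_b}|.
\]
We obtain
\begin{equation}
\label{eq:layer}
\Ex\sum_{b\text{ good}}\log|D_b|\le\lambda^2\,\Ex\log|V_x|+\frac sN\sum_{b\in\cA'}\Ex\log|V_{v_b}|.
\end{equation}

Now add \eqref{eq:layer} over all layers, using the same random choices in each. The values received by an edge determine a file with $q^F$ possible values. So for each $b$, the terms $\log|D_b|$ add up to at least $F$, and the left side becomes at least $sF/2$. The right side becomes at most $\lambda^2RF+s^2MF/N$. This proves \eqref{eq:converse}.

Finally, take $s=\lfloor N/(4\lambda(M+1))\rfloor$. Then $sM/N\le1/4$, so \eqref{eq:converse} gives $s\le4\lambda^2R$. Hence
\[
\frac N{4\lambda(M+1)}\le s+1\le4\lambda^2(R+1),
\]
which is the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $t>3/\varepsilon$ and use the first $t$ primes. Given a large $N$, take the largest admissible $k$ with $N_0=2^{tk}\le N$, and build $G$ on $N_0$ of the files. The ratio $N/N_0$ is bounded by a constant depending only on $t$. The graph has $2N_0^{d_1\cdots d_t}\le N^\tau$ vertices, where $\tau=1+d_1\cdots d_t$. For large $N$, Proposition~\ref{prop:code} gives memories at most $t\,p_1\cdots p_tN_0^{3/t}\le N^\varepsilon$. Proposition~\ref{prop:converse} gives $(M+1)(R+1)\ge N_0^{1-3/t}/16\ge N^{1-\varepsilon}$.
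\end{IEEEproof}

To read Theorem~\ref{thm:main} as a statement about coded caching, take the cache vertices as users. Each delivery vertex specifies one demand vector through the colors of its edges, and its content is the broadcast message for that vector. For the total memory, the theorem and the upper bound of the next section give the following.

\begin{corollary}
\label{cor:price}
With the supremum taken over all graphs with at least one edge and with colors in $[N]$,
\[
N^{1/2-o(1)}\le\sup_G\frac{\Mlin(G)}{M^*(G)}\le12\sqrt N.
\]
Moreover, there are an absolute constant $\gamma>0$ and graphs with arbitrarily many vertices $K$ for which $\Mlin(G)\ge K^\gamma M^*(G)$.
\end{corollary}

\begin{IEEEproof}
The graph of Theorem~\ref{thm:main} has $M^*\le KN^\varepsilon$. A superposition of linear codes for it uses total memory
\[
K\,\frac{M+R}2\ge K\Bigl(\sqrt{(M+1)(R+1)}-1\Bigr)\ge K\bigl(N^{(1-\varepsilon)/2}-1\bigr).
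\]
For large $N$ the ratio is at least $N^{1/2-2\varepsilon}$, and $\varepsilon$ is arbitrary. The upper bound is the case $m=2$ of Theorem~\ref{thm:upper} below. For the last claim, take $\varepsilon=1/8$ and $\gamma=1/(4\tau)$.
\end{IEEEproof}

\section{Hyper-graphs with Small Hyper-edges}
\label{sec:hyper}

We now allow hyper-edges of size at most $m$, where $m\ge2$. Each hyper-edge is a nonempty set of vertices with a single color, and must recover that file from the contents of its vertices. The definitions of $M^*$ and $\Mlin$ extend in the obvious way. The next lemma adapts the scheme of Maddah-Ali and Niesen \cite{mn} and its multi-access version due to Muralidhar, Katyal and Rajan \cite{mkr}.

\begin{lemma}
\label{lem:mn}
Let $s\ge1$ be an integer. Every colored hyper-graph with hyper-edges of size at most $m$ has an $\F_q$-linear code with memory at most $N/s+s^{m-1}$ per vertex. Every colored bipartite graph has one with memory at most $N/s$ on one side and at most $s-1$ on the other.
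\end{lemma}

\begin{IEEEproof}
Let $F=s^K$. Split each file $A_c$ into parts $A_{c,T}$ indexed by the sets $T$ of vertices, where $A_{c,T}$ has $(s-1)^{K-|T|}$ symbols (with $0^0=1$). A vertex $v$ first stores all parts with $v\in T$, which takes $NF/s$ symbols. Then, for each $0\le i<m$ and each vertex set $U$, it stores
\[
\sum_{e}A_{c(e),\,U\setminus(e\setminus\{v\})}.
\]
Here $e$ ranges over the hyper-edges of size $i+1$ with $v\in e$ and $e\setminus\{v\}\subseteq U$, and $c(e)$ is the color of $e$. Each summand has $(s-1)^{K-|U|+i}$ symbols. So the sums take at most $\sum_{i<m}(s-1)^iF\le s^{m-1}F$ symbols.

To decode at $e$, pick $v\in e$ and put $Z=e\setminus\{v\}$. The vertices of $Z$ hold every part whose index meets $Z$. If $T\cap Z=\varnothing$, then $A_{c(e),T}$ occurs in the sum that $v$ stores for $i=|Z|$ and $U=T\cup Z$. Any other summand has index $U\setminus Z'$ with $|Z'|=|Z|$ and $Z'\ne Z$. This index meets $Z$, so the summand can be cancelled.

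In the bipartite case, one side keeps only the uncoded parts and the other keeps only the sums for $i=1$.
\end{IEEEproof}

For $1\le s\le N$, the bipartite code has $(M+1)(R+1)\le N+s\le2N$. Thus Theorem~\ref{thm:main}(ii) is tight up to a factor $2N^\varepsilon$ along this whole trade-off. To compare linear codes with $M^*$, we must also deal with vertices that store almost nothing in an optimal solution.

\begin{theorem}
\label{thm:upper}
If all hyper-edges of $G$ have size at most $m$, then $\Mlin(G)\le3m^2N^{1-1/m}M^*(G)$. Ordinary $\F_q$-linear codes suffice for this bound.
\end{theorem}

\begin{IEEEproof}
Take any valid assignment with memories $(M_v)$, and call $v$ \emph{heavy} if $M_v\ge1/m$. The memories on a hyper-edge sum to at least $1$, so every hyper-edge contains a heavy vertex.

Let $T$ be the set of heavy vertices of some hyper-edge. Let $\nu(T)$ be the number of colors on the hyper-edges whose set of heavy vertices is exactly $T$, and choose one such hyper-edge of each color. Their vertices together determine $\nu(T)$ independent files, so
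\[
\nu(T)\le\sum_{v\in T}M_v+\nu(T)\,\frac{m-1}m.
\]
Hence $\nu(T)\le\lfloor m^2\max_{v\in T}M_v\rfloor$.

Form a new hyper-graph with $\lfloor m^2M_v\rfloor\ge1$ copies of each heavy vertex $v$. For every $T$ and each of its $\nu(T)$ colors, add a hyper-edge of that color that contains one copy of each vertex of $T$. Use a different copy of the vertex with the largest memory for each color. All the new hyper-edges are then distinct.

Lemma~\ref{lem:mn} with $s=\lfloor N^{1/m}\rfloor$ gives a linear code for the new hyper-graph with memory at most $3N^{1-1/m}$ per copy. Let each heavy vertex store the contents of all its copies, and let the other vertices store nothing. This is a linear code for $G$ with total memory at most $3m^2N^{1-1/m}\sum_vM_v$. Taking the infimum over valid assignments completes the proof.
\end{IEEEproof}

\section{Conclusion and Future Work}

On graphs with $N$ files, restricting the GDSP to linear codes and their superpositions costs a factor of $N^{1/2-o(1)}$ in the worst case. The result is asymptotic. Our constant $\tau$ grows very quickly as $\varepsilon$ decreases, and the exponent $\gamma$ in Corollary~\ref{cor:price} is very small. Finding the best exponent in terms of the number of servers remains open. For hyper-edges of size at most $m\ge3$, our results place the exponent in $N$ between $1/2$ and $1-1/m$, and we do not know its value.

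\end{document}
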